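\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\tr}{^{\rm T}}

\title{Safe Distributed Nash Equilibrium Seeking under Coupling Constraints: From Jointly Connected to Jointly Rigid Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the constraints of a strongly monotone aggregative game are local, a jointly connected and weight-balanced network suffices to reach the Nash equilibrium without leaving the feasible set. This paper determines what is needed when the actions are also coupled by affine equalities and inequalities. Assuming compact convex local sets and a strictly feasible start, we ask for a protocol that stays feasible on every network of a given class and converges to the variational equilibrium on a jointly connected nominal network. Protocols are deterministic and cannot relay information instantaneously, but their memory and messages are unrestricted. For undirected networks with recurring nominal links, such a protocol exists if and only if the union graph is rigid with respect to the equality constraints. For planar actions and three generic equalities, this is Laman's condition. For the class of all weight-balanced networks, such a protocol exists if and only if the equalities satisfy a common range condition. Both sufficiency results are obtained with a feedback law whose dimension per player is independent of the number of players, and whose convergence is exponential if the local sets are polytopes.
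\end{abstract}

\section{Introduction}
Distributed Nash equilibrium seeking asks a group of players to reach an equilibrium while each of them hears only its neighbors. Much of the work on this problem has been directed at weakening the assumptions on the network. Fixed connected networks were treated in, for example, \cite{gadjov}, and time-varying networks in discrete time in \cite{koshal}. For aggregative games in continuous time, Liu and Huang \cite{liu24} allowed the network to be jointly connected and weight-balanced, so that it need not be connected at any instant. In \cite{liu25}, they added local constraints, kept them satisfied at all times, and retained exponential convergence. Thus, local constraints place no further demand on the network. Coupling constraints were left in \cite{liu25} for future work.

Games with coupling constraints have been treated by primal-dual methods, also over time-varying networks \cite{liang,belgioioso}. These methods enforce the coupling constraints in the limit. If the actions are physical quantities, such as power injections or the forces that hold a shared load, the constraints must also hold during the transient. A protocol with this property is called safe. Safe protocols for a prescribed sum of the actions are available over weight-balanced networks \cite{cherukuri} and under link failures \cite{doost}. General affine constraints were considered over fixed undirected networks in \cite{wu,cliu} for optimization, and, in the case of inequalities, in \cite{meng} for games.

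These papers give sufficient conditions for particular algorithms. When several equalities are present, the conditions go beyond connectivity: they restrict the rank of each player's constraint matrix \cite{cliu}, or require certain subspaces to span the feasible directions \cite{wu}. This leaves open whether a better protocol could do without such conditions, and which switching networks permit safe equilibrium seeking at all. In this paper, we answer these questions for strongly monotone aggregative games with compact convex local sets, affine coupling constraints and a strictly feasible start. We require safety on every network of a given class, and convergence on a jointly connected nominal network. The contributions are the following.

\begin{enumerate}[(1)]
\item For undirected networks, joint connectivity must be replaced by \emph{joint rigidity}, which says that the exchanges between linked pairs of players span all directions allowed by the equalities. If the nominal links recur, as they do under periodic switching, this condition is necessary and sufficient (Theorem~\ref{thm}). The necessity covers all deterministic protocols without instantaneous relaying, even those with clocks, identifiers and unlimited messages. For generic equalities, the condition is a count on the union graph (Corollary~\ref{cor}).

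\item For the class of all weight-balanced networks, which is the class used in \cite{liu25}, the problem is solvable if and only if the equalities satisfy a \emph{common range condition}. When the condition holds, as it does if there are only inequalities, every jointly connected nominal network suffices. When it fails, not even the fixed complete graph does.

\item In both cases, we construct a protocol whose dimension per player is independent of the number of players. It reaches the exact equilibrium, also when the equilibrium lies on the boundary, and does so exponentially if the local sets are polytopes. The part of the protocol responsible for safety has no gain that depends on the network.
\end{enumerate}

The necessity proof adapts the coordinated attack argument of distributed computing \cite{halpern}. The sufficiency proof places a barrier of adjustable width between a primal-dual planner and the actual actions. Earlier work is compared in more detail in Remarks~\ref{rem:design} and~\ref{rem:compare}.

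Section~\ref{sec:2} collects the preliminaries and formulates the problem. Section~\ref{sec:3} gives the protocol and proves the main theorem, and Section~\ref{sec:4} concludes.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\col(\cdot)$ stacks its arguments. A bold letter stacks the variables of all players, as in $\bm x=\col(x_1,\dots,x_N)$. $\mathbf P_Z$ is the projection onto a closed convex set $Z$. For a matrix $E$, $\im E$ is its range and $E^+$ its Moore--Penrose inverse. $\bm 1$ is the vector of $N$ ones, $\otimes$ is the Kronecker product, and $[a]_+=\max\{a,0\}$. In proofs, $c$ is a positive constant that is independent of time and may change from line to line.

\section{Preliminaries}\label{sec:2}

\subsection{Game theory}
Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x_i\in U_i\subset\R^n$ and has the cost
\begin{equation*}
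f_i(\bm x)=\bar f_i(x_i,\sigma(\bm x)),\qquad \sigma(\bm x)=\frac1N\sum_{j=1}^N\phi_j(x_j),
\end{equation*}
where the continuously differentiable functions $\bar f_i$ and $\phi_i:\R^n\to\R^n$ are private. With $\mathrm U=\prod_iU_i$, the feasible set is
\begin{equation}\label{Omega}
\Omega=\Big\{\bm x\in\mathrm U:\ \sum_iA_ix_i=b,\ \sum_iC_ix_i\le d\Big\},
\end{equation}
where $A_i\in\R^{m\times n}$ and $C_i\in\R^{q\times n}$. Either $m$ or $q$ may be zero. Let $B_i=\col(A_i,C_i)$, let $A=[A_1,\dots,A_N]$, and define $B$ and $C$ likewise. The pseudo-gradient is $F(\bm x)=\col(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$. As in \cite{liu25}, put
\begin{equation*}
J_i(x_i,s_i)=\nabla_{x_i}\bar f_i(x_i,s_i)+\tfrac1N\nabla\phi_i(x_i)\nabla_{s_i}\bar f_i(x_i,s_i)
\end{equation*}
and $\mathbf F(\bm x,\bm s)=\col(J_1,\dots,J_N)$, so that $\mathbf F(\bm x,\bm1\otimes\sigma(\bm x))=F(\bm x)$.

\begin{assumption}\label{as1}
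Each $U_i$ is compact and convex, each $f_i$ is convex in $x_i$, and $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathrm U$, where $0<\mu\le\theta$.
\end{assumption}

\begin{assumption}\label{as2}
On $\mathrm U\times\R^{Nn}$, $\mathbf F$ is locally Lipschitz, and is $\hat\theta$-Lipschitz in $\bm s$. Moreover, $\|\nabla\phi_i\|\le l$ on $U_i$.
\end{assumption}

\begin{assumption}\label{as3}
Player $i$ starts at an interior point $x_i^0$ of $U_i$ and holds a vector $y_i^0\in\R^q$ with positive entries, where $\sum_iA_ix_i^0=b$ and $\sum_i(C_ix_i^0+y_i^0)=d$.
\end{assumption}

The variational generalized Nash equilibrium, called the equilibrium below, is the point $\bm x^*\in\Omega$ such that $(\bm x-\bm x^*)\tr F(\bm x^*)\ge0$ for all $\bm x\in\Omega$. It exists and is unique by \cite[Thm.~2.3.3]{fp}. Define $\Lambda=\R^m\times[0,\infty)^q$ and
\begin{align*}
g_i(x_i)&=B_i(x_i-x_i^0)-\col(0,y_i^0),\\
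g(\bm x)&=\textstyle\sum_ig_i(x_i)=\col(A\bm x-b,\,C\bm x-d).
\end{align*}
By Assumption~\ref{as3} and \cite[Cor.~23.8.1]{rock}, the closed set $\Lambda^*$ of multipliers $\lambda^*\in\Lambda$ satisfying
\begin{subequations}\label{kkt}
\begin{align}
(\bm x-\bm x^*)\tr(F(\bm x^*)+B\tr\lambda^*)&\ge0,\quad\forall\bm x\in\mathrm U,\\
(\lambda-\lambda^*)\tr g(\bm x^*)&\le0,\quad\forall\lambda\in\Lambda,
\end{align}
\end{subequations}
is nonempty. From now on, the constraints, the start and the constants $\mu,\theta,\hat\theta,l$ are fixed. A \emph{game} is any choice of the private functions that satisfies Assumptions~\ref{as1} and~\ref{as2}.

\subsection{Graph theory}
A graph on $\mathcal V$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that $i$ hears $j$. It is \emph{undirected} if $a_{ij}=a_{ji}$, \emph{weight-balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$, and \emph{connected} if all nodes can be reached from some node. Let $\mathbb G_u\subseteq\mathbb G_b\subseteq\mathbb G_d$ be the classes of undirected graphs, weight-balanced graphs and all graphs.

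A \emph{network} $\Gr_{\rho(t)}$ in a class $\mathbb G$ switches among finitely many graphs $\Gr_p\in\mathbb G$, called modes, according to a right-continuous piecewise constant signal $\rho$ with some dwell time $\tau>0$. Its adjacency and Laplacian matrices are $\mathcal A_{\rho(t)}=[a_{ij}(t)]$ and $\mathcal L_{\rho(t)}$. For an interval $I$, the union graph $\Gr_{\rho(I)}$ consists of the edges that are present at some time in $I$. The network is \emph{jointly connected} if, for some $T>0$, $\Gr_{\rho([t,t+T))}$ is connected for all $t\ge0$. It is \emph{recurrent} if, for some $T>0$, this union graph does not depend on $t$. Fixed and periodic networks are recurrent.

\begin{lemma}\label{lem:mix}
For a jointly connected network in $\mathbb G_b$, let $\Psi(t,t')$ be the transition matrix of $\dot{\bm\omega}=-\mathcal L_{\rho(t)}\bm\omega$. There is $T_1>0$ such that the entries of $\Psi(t,t')$ have a common positive lower bound for $t-t'\ge T_1$. Moreover, $\Psi(t,t')-\bm1\bm1\tr/N$ decays exponentially in $t-t'$, uniformly in $t'$.
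\end{lemma}
\begin{proof}
We recall the standard argument. Let $T_0=T+2\tau$. Every mode that occurs in $[t+\tau,t+\tau+T)$ is active for a time at least $\tau$ in $[t,t+T_0]$. If $\bar a$ is the largest in-degree, then, entrywise,
\begin{equation*}
\Psi(t+T_0,t)\ge e^{-\bar aT_0}\Big(I+\int_t^{t+T_0}\!\mathcal A_{\rho(t')}dt'\Big).
\end{equation*}
A connected weight-balanced graph is strongly connected. Hence a product of $N-1$ such matrices is positive, uniformly in $t$. Since $\Psi$ is doubly stochastic, both claims follow with $T_1=(N-1)T_0$.
\end{proof}

We next relate a graph to the equality constraints. Let $\K=\ker A$ and $\mathcal R=\bigcap_i\im A_i$, and define
\begin{align*}
\K_0&=\{\bm\xi\in\K:\ A_i\xi_i=0\ \text{for all }i\},\\
\K_c&=\{\bm\xi\in\K:\ A_i\xi_i\in\mathcal R\ \text{for all }i\},\\
\K_{ij}&=\{\bm\xi\in\K:\ \xi_k=0\ \text{for all }k\ne i,j\}.
\end{align*}
Thus $\K_{ij}$ consists of the exchanges that $i$ and $j$ can make by themselves. For an undirected graph $\Gr$, let $\K(\Gr)$ be the sum of the subspaces $\K_{ij}$ over its edges.

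\begin{definition}\label{def:rigid}
An undirected graph $\Gr$ is \emph{$A$-rigid} if it is connected and $\K(\Gr)=\K$. A network in $\mathbb G_u$ is \emph{jointly $A$-rigid} if, for some $T>0$, $\Gr_{\rho([t,t+T))}$ is $A$-rigid for all $t\ge0$. The \emph{common range condition} is $\K_c=\K$.
\end{definition}

\begin{remark}
For every connected undirected graph $\Gr$,
\begin{equation}\label{chain}
\K_0\subseteq\K_c\subseteq\K(\Gr)\subseteq\K.
\end{equation}
Indeed, $\K_0\subseteq\K(\Gr)$ because no node is isolated. If $\bm\xi\in\K_c$, the vectors $A_i\xi_i\in\mathcal R$ sum to zero, so they result from transfers of vectors of $\mathcal R$ along a spanning tree. Each transfer is realized by an element of some $\K_{ij}$, and the sum of these elements differs from $\bm\xi$ by an element of $\K_0$. The common range condition holds, in particular, if $m=0$ or if all $A_i$ have the same range.
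\end{remark}

\subsection{Problem formulation}
Since we shall prove that certain tasks are impossible, we adopt a broad notion of protocol.

\begin{definition}\label{def:prot}
A \emph{protocol} for a class $\mathbb G$ assigns a trajectory $\bm x(\cdot)$ with $\bm x(0)=\bm x^0$ to every game and every network in $\mathbb G$, subject to three conditions.
\begin{enumerate}[{P}1)]
\item $\bm x(t)$ depends on the network only through its restriction to $[0,t)$.
\item On the network without edges, $x_i(t)$ does not depend on the private functions of the other players.
\item Fix a game, a network and $t>0$. For $\Gr\in\mathbb G$ and $0\le t'<t'+\ell\le t$, let $\bm X(t',\ell,\Gr)$ be the value of $\bm x(t)$ when the given network is used on $[0,t')$, $\Gr$ is used on $[t',t'+\ell)$, and there are no edges afterwards. If the adjacency matrices of $\Gr$ and $\Gr'$ have the same $i$th row, then, uniformly in $t'$,
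\begin{equation}\label{P3}
X_i(t',\ell,\Gr)-X_i(t',\ell,\Gr')=o(\ell)\quad\text{as }\ell\to0.
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:class}
Condition P3 says that a player does not react instantaneously to links that it does not observe. It holds for the two usual kinds of protocols.

First, suppose that messages travel one hop at each of a sequence of instants separated by a positive gap. The actions and messages of a player may be arbitrary functions of time, of its own data, and of all messages and weights it received earlier. Then the difference in \eqref{P3} is zero once $\ell$ is smaller than the gap.

Second, suppose that $x_i$ is part of a state $\zeta_i$ governed by
\begin{equation*}
\dot\zeta_i=\mathcal F_i\big(t,\zeta_i,(a_{ij}(t),\zeta_j)_{j:\,a_{ij}(t)>0}\big),
\end{equation*}
where, for each set of weights, $\mathcal F_i$ is locally Lipschitz, and all trajectories of the protocol exist on $[0,\infty)$. On $[t',t'+\ell]$, the two runs in \eqref{P3} differ by $O(\ell)$. Their $i$th equations are the same, so their states $\zeta_i$ differ by $O(\ell^2)$, and afterwards $\zeta_i$ evolves alone. The estimate is uniform in $t'$, because the runs with $\ell=0$ and $t'\in[0,t]$ fill a compact set on $[0,t]$.
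\end{remark}

We single out a \emph{nominal} network in $\mathbb G$, on which convergence is expected, and assume of it what is assumed in \cite{liu25}.

\begin{assumption}\label{as4}
The nominal network $\Gr_{\rho(t)}$ is jointly connected and weight-balanced.
\end{assumption}

\begin{problem}\label{prob}
Find a protocol for $\mathbb G$ such that, for every game,
\begin{enumerate}[1)]
\item (safety) $\bm x(t)\in\Omega$ for all $t\ge0$ on every network in $\mathbb G$;
\item (convergence) $\bm x(t)\to\bm x^*$ on the nominal network.
\end{enumerate}
\end{problem}

The protocol may be designed with full knowledge of the constraints and of the nominal network. Requiring safety only on jointly connected networks would not change the problem. This follows from P1, since any network can be continued by the complete graph after time $t$.

\section{Main Result}\label{sec:3}

\subsection{The protocol}
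Our protocol is a cascade of a planner and a governor. The planner computes tentative actions $r_i$, which are never applied and may violate the coupling constraints. Let
\begin{align*}
\col(s_i,w_i)&=\col(\phi_i(r_i),g_i(r_i))+v_i,\\
\Delta_i^r&=\mathbf P_{U_i}\big(r_i-\delta_1(J_i(r_i,s_i)+B_i\tr\lambda_i)\big)-r_i,\\
\Delta_i^\lambda&=\mathbf P_\Lambda(\lambda_i+\delta_1w_i)-\lambda_i.
\end{align*}
With gains $\delta_1,\delta_2>0$, the planner is
\begin{subequations}\label{plan}
\begin{align}
\dot r_i&=\delta_2\Delta_i^r,\\
\dot\lambda_i&=\delta_2\Delta_i^\lambda-\textstyle\sum_ja_{ij}(t)(\lambda_i-\lambda_j),\\
\dot v_i&=-\textstyle\sum_ja_{ij}(t)\col(s_i-s_j,\,w_i-w_j),
\end{align}
\end{subequations}
where $r_i(0)=x_i^0$, $\lambda_i(0)=0$ and $v_i(0)=0$. By Nagumo's theorem, $r_i(t)\in U_i$ and $\lambda_i(t)\in\Lambda$. On these sets the right-hand side is locally Lipschitz and grows at most linearly, so the solution is unique and global on every network.

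To describe the governor, give player $i$ a slack variable $y_i\in\R^q$ and put
\begin{equation*}
z_i=\begin{bmatrix}x_i\\y_i\end{bmatrix},\quad Z_i=U_i\times[0,\infty)^q,\quad E_i=\begin{bmatrix}A_i&0\\C_i&I_q\end{bmatrix}.
\end{equation*}
Let $z_i^0=\col(x_i^0,y_i^0)$, $\hat\K=\ker[E_1,\dots,E_N]$ and $\hat\Omega=(\bm z^0+\hat\K)\cap\prod_iZ_i$. The set $\hat\Omega$ is compact, and $\bm z\in\hat\Omega$ implies $\bm x\in\Omega$. The planner passes to the governor the reference $\hat z_i$, which is an estimate of $z_i^*$, where
\begin{equation}\label{ref}
\hat z_i=\begin{bmatrix}r_i\\-[0,I_q]w_i\end{bmatrix},\qquad z_i^*=\begin{bmatrix}x_i^*\\(d-C\bm x^*)/N\end{bmatrix}.
\end{equation}
Note that $\bm z^*\in\hat\Omega$, and that player $i$ can evaluate $\dot{\hat z}_i$ from \eqref{plan}.

Fix $D>0$ not smaller than the diameter of $\hat\Omega$, and $\varrho_i>0$ such that $Z_i$ contains the ball of radius $\varrho_i$ about $z_i^0$. For $0<\epsilon_i<1$, define the shrunken set $Z_i(\epsilon_i)=(1-\epsilon_i)Z_i+\epsilon_iz_i^0$ and
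\begin{equation*}
\nu_i=z_i-\mathbf P_{Z_i(\epsilon_i)}(z_i),\quad\kappa_i=\frac{\|\nu_i\|}{\varrho_i\epsilon_i},\quad\eta_i=\epsilon_i^2.
\end{equation*}
For $\kappa_i<1$, define a barrier $\beta_i$, a local energy $W_i$ and its gradient $h_i$ with respect to $z_i$ by
\begin{subequations}\label{energy}
\begin{align}
\beta_i&=-\tfrac12\varrho_i^2\eta_i\ln(1-\kappa_i^2),\\
W_i&=\tfrac12\|z_i-\hat z_i\|^2+\beta_i+D^2\eta_i,\\
h_i&=z_i-\hat z_i+\nu_i/(1-\kappa_i^2).
\end{align}
\end{subequations}
The governor is
\begin{subequations}\label{gov}
\begin{align}
\dot z_i&=-(M_{\rho(t)}\bm h)_i,\label{govz}\\
\dot\omega_i&=-\omega_i+\frac{W_i}{4D^2}-\sum_ja_{ij}(t)(\omega_i-\omega_j),\label{govw}\\
\dot\eta_i&=-[\eta_i-\omega_i]_+/k_i,\label{goveta}\\
\dot k_i&=\|\dot{\hat z}_i\|/\epsilon_i,\label{govk}
\end{align}
\end{subequations}
where $z_i(0)=z_i^0$, $\omega_i(0)=\eta_i(0)=1/4$ and $k_i(0)=2$. For the class $\mathbb G_u$, we take
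\begin{align}\label{Mu}
(M\bm h)_i=\sum_ja_{ij}\big[h_i-E_i\tr&(E_iE_i\tr+E_jE_j\tr)^+\notag\\
&\times(E_ih_i+E_jh_j)\big].
\end{align}
For the class $\mathbb G_b$, we let $\Xi_i=E_i^+\mathbf P_{\mathcal R\times\R^q}$ and take
\begin{equation}\label{Mb}
(M\bm h)_i=(I-E_i^+E_i)h_i+\Xi_i\sum_ja_{ij}(\Xi_i\tr h_i-\Xi_j\tr h_j).
\end{equation}
Each player has $3n+2m+3q+3$ states, including its action.

\begin{remark}\label{rem:design}
The planner is a primal-dual version of the scheme of \cite{liu25}, with a standard average tracker \cite{kia}. Pairwise projections as in \eqref{Mu} are used in coordinate descent \cite{reddi}, and \eqref{Mb} extends the Laplacian-gradient flow of \cite{cherukuri}. The cascade follows the idea of a reference governor \cite{garone}, $\beta_i$ is modeled on barrier Lyapunov functions \cite{tee}, and \eqref{govk} uses a device of high-gain adaptive control \cite{ilchmann}.

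The main issue in the design is the width $\epsilon_i$ of the barrier. It must tend to zero, since $\bm x^*$ may lie on the boundary. However, a player that comes close to its boundary too early can no longer pass on exchanges between other players. Equations \eqref{govw} and \eqref{goveta} prevent this by tying every $\eta_i$ to the energy of the whole network.
\end{remark}

\subsection{Safety and convergence}
We consider two cases:
\begin{itemize}
\item[(U)] $\mathbb G=\mathbb G_u$, $M$ is given by \eqref{Mu}, and the nominal network is jointly $A$-rigid;
\item[(B)] $\mathbb G=\mathbb G_b$, $M$ is given by \eqref{Mb}, and $\K_c=\K$.
\end{itemize}
In case (U), $T$ denotes the constant of Definition~\ref{def:rigid}. Let $M_p$ be the matrix $M$ of the mode $\Gr_p$.

\begin{lemma}\label{lem:M}
In either case, $\im M\subseteq\hat\K$ and $\bm h\tr M\bm h\ge0$ for every graph in $\mathbb G$. Under Assumption~\ref{as4}, there is $c>0$ such that, for all $\bm h$, all nominal modes $p$ and all $t\ge0$,
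\begin{subequations}
\begin{align}
\|M_p\bm h\|^2&\le c\,\bm h\tr M_p\bm h,\label{M1}\\
\|\mathbf P_{\hat\K}\bm h\|^2&\le c\sum_{p\in\rho([t,t+T))}\bm h\tr M_p\bm h.\label{M2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Both sides of \eqref{M1} and \eqref{M2} are quadratic forms, and there are finitely many modes. Once $\bm h\tr M\bm h\ge0$ is known, it therefore suffices to show that each left side vanishes whenever the right side does.

In case (U), $M=\sum_{i<j}a_{ij}\mathbf P_{\hat\K_{ij}}$, where $\hat\K_{ij}$ consists of the vectors of $\hat\K$ supported on $\{i,j\}$. This gives all claims except \eqref{M2}. For \eqref{M2}, we must show that the subspaces $\hat\K_{ij}$ of an $A$-rigid graph span $\hat\K$. The $x$-part of a vector of $\hat\K$ is a sum of vectors $\bm\xi\in\K_{ij}$ over the edges. Each of these lifts to $\hat\K_{ij}$ if we take $-C_i\xi_i-C_j\xi_j$ as the slack of player $i$. The remainder has zero $x$-part and slacks that sum to zero, so it is a sum of slack transfers along a spanning tree.

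In case (B), $\mathcal R\times\R^q\subseteq\im E_i$, so $E_i\Xi_i=\mathbf P_{\mathcal R\times\R^q}$ for all $i$. With $\chi_i=\Xi_i\tr h_i$, weight balance gives $\sum_iE_i(M\bm h)_i=0$ and
\begin{equation*}
\bm h\tr M\bm h=\sum_i\|(I-E_i^+E_i)h_i\|^2+\frac12\sum_{i,j}a_{ij}\|\chi_i-\chi_j\|^2.
\end{equation*}
This proves \eqref{M1}. If the right side of \eqref{M2} vanishes, then $h_i=E_i^+E_ih_i$ and all $\chi_i$ equal one vector $\chi$. For $\bm\xi\in\hat\K$, the common range condition gives $E_i\xi_i\in\mathcal R\times\R^q$. Hence $h_i\tr\xi_i=h_i\tr\Xi_iE_i\xi_i=\chi\tr E_i\xi_i$, and the sum over $i$ is zero.
\end{proof}

\begin{proposition}\label{prop:plan}
Under Assumptions~\ref{as1} to~\ref{as4}, let $0<\delta_1\le\mu/(\theta+2\|B\|)^2$. There is $\delta_2^*>0$, the same for all games, such that, for $0<\delta_2<\delta_2^*$, on the nominal network, $\hat{\bm z}-\bm z^*$ is square integrable and $\dot{\hat{\bm z}}$ is bounded. If all $U_i$ are polytopes, both signals tend to zero exponentially.
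\end{proposition}
\begin{proof}
A bar denotes the average over the players. By weight balance, $\bar v=0$, so $\bar s=\sigma(\bm r)$ and $\bar w=g(\bm r)/N$. Also, $\dot{\bar\lambda}=\delta_2\bar\Delta^\lambda$. Fix $\lambda^*\in\Lambda^*$ and put
\begin{gather*}
\tilde{\bm r}=\bm r-\bm x^*,\quad\tilde{\bm\lambda}=\bm\lambda-\bm1\otimes\lambda^*,\quad\bm\Delta=\col(\bm\Delta^r,\bm\Delta^\lambda),\\
e_i=\col(s_i-\bar s,\ w_i-\bar w,\ \lambda_i-\bar\lambda),\\
S=\|\bm\Delta\|^2+\|\tilde{\bm r}\|^2+\|\bm e\|^2.
\end{gather*}
Since $\mu\le\theta$, we have $\delta_1\|B\|\le1/8$. Thus
\begin{equation*}
V_1=\tfrac12\|\tilde{\bm r}\|^2+\tfrac12\|\tilde{\bm\lambda}\|^2+\delta_1(\bar\lambda-\lambda^*)\tr B\tilde{\bm r}
\end{equation*}
is positive definite in $(\tilde{\bm r},\tilde{\bm\lambda})$.

Let $G_i=J_i(r_i,s_i)+B_i\tr\lambda_i$, $\bm G^*=F(\bm x^*)+B\tr\lambda^*$ and $\bm w^*=\bm1\otimes g(\bm x^*)/N$. Test the variational inequalities that characterize the two projections at $\bm x^*$ and $\lambda^*$, and use \eqref{kkt} at $\bm r+\bm\Delta^r$ and $\lambda_i+\Delta_i^\lambda$. This gives
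\begin{align}\label{projineq}
\tilde{\bm r}\tr\bm\Delta^r+\tilde{\bm\lambda}\tr\bm\Delta^\lambda\le{}&-\|\bm\Delta\|^2-\delta_1(\bm G-\bm G^*)\tr(\tilde{\bm r}+\bm\Delta^r)\notag\\
&+\delta_1(\bm w-\bm w^*)\tr(\tilde{\bm\lambda}+\bm\Delta^\lambda).
\end{align}
By Assumption~\ref{as2}, $\bm G-\bm G^*$ differs from $F(\bm r)-F(\bm x^*)+B\tr(\bar\lambda-\lambda^*)$ by at most $c\|\bm e\|$. Splitting into averages and deviations, we also have
\begin{align*}
(\bm w-\bm w^*)\tr(\tilde{\bm\lambda}+\bm\Delta^\lambda)\le{}&(B\tilde{\bm r})\tr(\bar\lambda-\lambda^*+\bar\Delta^\lambda)\\
&+\|\bm e\|(\|\bm e\|+\|\bm\Delta\|).
\end{align*}
The terms of \eqref{projineq} containing $\bar\lambda-\lambda^*$ thus add up to $-\delta_1(\bar\lambda-\lambda^*)\tr B\bm\Delta^r$. In $\dot V_1$, this is canceled by the derivative of the last term of $V_1$. The Laplacian term of $\dot V_1$ is nonpositive by weight balance. Therefore,
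\begin{align*}
\dot V_1/\delta_2\le{}&-\|\bm\Delta\|^2-\delta_1\mu\|\tilde{\bm r}\|^2+\delta_1(\theta+2\|B\|)\|\tilde{\bm r}\|\|\bm\Delta\|\\
&+c\|\bm e\|(\|\tilde{\bm r}\|+\|\bm\Delta\|+\|\bm e\|)\\
\le{}&-\tfrac14\|\bm\Delta\|^2-\tfrac14\delta_1\mu\|\tilde{\bm r}\|^2+c_1\|\bm e\|^2,
\end{align*}
where the last step uses Young's inequality and the bound on $\delta_1$.

Next, $\dot{\bm e}=-(\mathcal L_{\rho(t)}\otimes I)\bm e+\bm u$, where $\bm u$ has zero average and $\|\bm u\|\le c\delta_2\|\bm\Delta\|$. By Lemma~\ref{lem:mix}, the function $V_2=\int_t^\infty\|(\Psi(t',t)\otimes I)\bm e(t)\|^2dt'$ lies between two positive multiples of $\|\bm e\|^2$, and
\begin{equation*}
\dot V_2\le-\|\bm e\|^2+c\|\bm e\|\|\bm u\|\le-\tfrac12\|\bm e\|^2+c_2\delta_2^2\|\bm\Delta\|^2.
\end{equation*}
The constants $c_1,c_2$ depend neither on the game nor on $\lambda^*$ or $\delta_2$. For $\delta_2<\delta_2^*=\min\{1/(2c_1),1/(4c_2)\}$, the function $V=V_1+V_2$ satisfies
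\begin{equation}\label{Vdot}
\dot V\le-c_3S
\end{equation}
with $c_3>0$. By \eqref{kkt} and the nonexpansiveness of projections, $S\le cV$. By \eqref{plan} and \eqref{ref}, $\|\hat{\bm z}-\bm z^*\|^2+\|\dot{\hat{\bm z}}\|^2\le cS$. The first claim follows.

Now let the $U_i$ be polytopes. The map
\begin{equation*}
\Gamma(\lambda)=\begin{bmatrix}\mathbf P_{\mathrm U}\big(\bm x^*-\delta_1(F(\bm x^*)+B\tr\lambda)\big)-\bm x^*\\ \mathbf P_\Lambda\big(\lambda+\delta_1g(\bm x^*)/N\big)-\lambda\end{bmatrix}
\end{equation*}
is piecewise affine, and its zero set is $\Lambda^*$. By Robinson's theorem \cite{robinson}, the inverse of such a map is locally upper Lipschitz. Hence $\dist(\lambda,\Lambda^*)\le c\|\Gamma(\lambda)\|$ on each bounded set. By \eqref{Vdot}, $\bar\lambda$ is bounded, and by nonexpansiveness, $\|\Gamma(\bar\lambda)\|^2\le cS$. Consequently, $V_*=\min_{\lambda^*\in\Lambda^*}V$ satisfies $S/c\le V_*\le cS$. Integrating \eqref{Vdot} with the minimizing $\lambda^*$ at the left endpoint shows that $V_*$ is nonincreasing and that
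\begin{equation*}
V_*(t+1)\le V_*(t)-(c_3/c)V_*(t+1).
\end{equation*}
Thus $V_*$ and $S$ decay exponentially.
\end{proof}

\begin{lemma}\label{lem:bar}
On the set where $\kappa_i<1$, the following hold.
\begin{enumerate}[1)]
\item $z_i\in Z_i$. If $\epsilon_i$ is decreased with $z_i$ fixed, neither $\kappa_i$ nor $\beta_i$ increases.
\item $\beta_i$ is convex in $z_i$ and continuously differentiable in $(z_i,\epsilon_i)$.
\item Let $\bar\kappa<1$. Along any absolutely continuous curve with $z_i$ in a fixed bounded set, $\epsilon_i\le1/2$ and $\kappa_i\le\bar\kappa$,
\begin{equation}\label{lip}
\Big\|\frac{d}{dt}\frac{\nu_i}{1-\kappa_i^2}\Big\|\le c(\|\dot z_i\|+|\dot\epsilon_i|)
\end{equation}
almost everywhere, with $c$ independent of $\epsilon_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $i$. We can write $z=(1-\epsilon)u+\epsilon u'$, where $u\in Z$ and $u'=z^0+\nu/\epsilon$. Since $\|u'-z^0\|=\kappa\varrho$, we have $u'\in Z$, and so $z\in Z$. For $0<\epsilon'\le\epsilon$, we also have $z=(1-\epsilon')u''+\epsilon'u'$, where $u''$ is a convex combination of $u$ and $u'$. Hence $\dist(z,Z(\epsilon'))\le\epsilon'\kappa\varrho$, which proves part 1).

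The function $\beta$ is a convex nondecreasing function of the distance to a convex set, so it is convex in $z$. Moreover,
\begin{equation*}
\nu=(1-\epsilon)(I-\mathbf P_{Z-z^0})\Big(\frac{z-z^0}{1-\epsilon}\Big).
\end{equation*}
Since a squared distance to a closed convex set is continuously differentiable, part 2) follows. The same formula gives $\|\dot\nu\|\le c(\|\dot z\|+|\dot\epsilon|)$ under the conditions of part 3). Finally, $\|\nu\||\dot\kappa|\le\varrho\epsilon|\dot\kappa|\le\|\dot\nu\|+\varrho|\dot\epsilon|$, and \eqref{lip} follows from the quotient rule.
\end{proof}

The next result does not depend on how the reference is generated.

\begin{proposition}\label{prop:gov}
Let Assumptions~\ref{as1}, \ref{as3} and~\ref{as4} hold, consider case (U) or (B), and let $\hat{\bm z}$ be continuous and piecewise continuously differentiable.
\begin{enumerate}[1)]
\item On every network in $\mathbb G$, the solution of \eqref{gov} exists and satisfies $\bm z(t)\in\hat\Omega$ for all $t\ge0$.
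\item If $\dot{\hat{\bm z}}$ is bounded and $\hat{\bm z}-\bm z^*$ is square integrable for some $\bm z^*\in\hat\Omega$, then $\bm z(t)\to\bm z^*$ on the nominal network.
\item If, in addition, $\dot{\hat{\bm z}}$ decays exponentially, so do $\bm z-\bm z^*$ and $\dot{\bm z}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $W=\sum_iW_i$ and
\begin{equation*}
Q=\bm h\tr M_{\rho(t)}\bm h+D^2\textstyle\sum_i|\dot\eta_i|\ge0.
\end{equation*}

\emph{Step 1: Safety.} The right-hand side of \eqref{gov} is locally Lipschitz in the state on the open set where $\kappa_i<1$, $0<\eta_i<1$ and $k_i>0$. Consider the maximal solution in this set. By Lemmas~\ref{lem:M} and~\ref{lem:bar}, $\bm z\in\hat\Omega$. By \eqref{govw},
\begin{equation}\label{omega}
\omega_i(t)=\frac{e^{-t}}4+\int_0^t\frac{e^{t'-t}}{4D^2}\sum_j\Psi_{ij}(t,t')W_j(t')\,dt'>0.
\end{equation}
Since $k_i\ge2$, it follows that
\begin{equation}\label{etarate}
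-\eta_i/2\le-\eta_i/k_i\le\dot\eta_i\le0.
\end{equation}
By part 1) of Lemma~\ref{lem:bar}, the decrease of $\epsilon_i$ does not increase $\beta_i$. Hence
\begin{equation}\label{Wdot}
\dot W\le-Q+\textstyle\sum_i\|z_i-\hat z_i\|\|\dot{\hat z}_i\|.
\end{equation}
On any bounded time interval, therefore, $W$, $\omega_i$ and $k_i$ are bounded, and $\eta_i\in[e^{-t/2}/4,1/4]$. Since $\beta_i\le W$, $\kappa_i$ stays away from $1$. Thus the solution is global, which proves part 1).

\emph{Step 2: All widths are comparable with the total energy.} We now work on the nominal network. In Steps 2 to 4, suppose that, for some $c_0$,
\begin{equation}\label{star}
W(t)\le c_0W(t')\quad\text{whenever }0\le t'\le t.
\end{equation}
Let $t'\le t$. If $t'\ge T_1+1$, restrict the integral for $\omega_i(t')$ in \eqref{omega} to $[t'-T_1-1,t'-T_1]$. Lemma~\ref{lem:mix} and \eqref{star} then give $\omega_i(t')\ge W(t)/c$. If $t'<T_1+1$, the same bound follows from the first term in \eqref{omega} and $W(t)\le c_0W(0)$. Now $\eta_i(0)=\omega_i(0)$, and $\eta_i$ decreases only while it exceeds $\omega_i$. Hence
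\begin{equation*}
\eta_i(t)\ge\min_{t'\le t}\omega_i(t')\ge W(t)/c.
\end{equation*}
In turn, \eqref{etarate} gives $W(t')\le c\eta_i(t')\le ce^{(t-t')/2}\eta_i(t)$. Substituting this into \eqref{omega} yields $\omega_i(t)\le c\eta_i(t)$. Define
\begin{equation*}
Y=\max_i\max\{\eta_i,\tfrac43\omega_i\}.
\end{equation*}
As $D^2\eta_i\le W$, we have shown that, for all $i$ and $t$,
\begin{equation}\label{comp}
W/c\le\eta_i\le Y\le cW.
\end{equation}
In particular, $\beta_i\le c\eta_i$. So there is $\bar\kappa<1$ with $\kappa_i(t)\le\bar\kappa$ for all $t$, and \eqref{lip} applies.

\emph{Step 3: Small dissipation implies small local energies.} Recall that $T_0=T+2\tau$. For a constant $\gamma\in(0,1)$, call the window $I=[t,t+T_0]$ \emph{quiet} if
\begin{equation}\label{quiet}
\int_IQ\,dt'+\max_I\|\hat{\bm z}-\bm z^*\|^2\le\gamma^2W(t).
\end{equation}
We claim that, if $\gamma$ is small enough, then throughout every quiet window,
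\begin{equation}\label{claim}
W_i\le2D^2\max_j\eta_j,\qquad i\in\mathcal V.
\end{equation}
Write $L=\sqrt{W(t)}$. The constants in this step do not depend on $\gamma$. By \eqref{quiet}, $\eta_i$ decreases by at most $c\gamma^2L^2$ on $I$. By \eqref{comp}, $\epsilon_i$ then decreases by at most $c\gamma^2L$, so $\epsilon_i\ge L/c$ on $I$ for small $\gamma$. By \eqref{M1} and the Cauchy--Schwarz inequality, $\int_I\|\dot{\bm z}\|dt'\le c\gamma L$. Together with \eqref{lip} and \eqref{quiet}, this shows that any two values of $\bm h$ on $I$ differ by at most $c\gamma L$.

Each mode $p$ that occurs in $[t+\tau,t+\tau+T)$ is active for a time at least $\tau$ in $I$. Hence $\bm h\tr M_p\bm h\le\gamma^2L^2/\tau$ at some time in $I$. Since $(\bm h\tr M_p\bm h)^{1/2}$ is a seminorm, it is at most $c\gamma L$ on all of $I$. Now \eqref{M2} gives
\begin{equation}\label{smallgrad}
\|\mathbf P_{\hat\K}\bm h\|\le c\gamma L\quad\text{on }I.
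\end{equation}
At any time in $I$, let $\epsilon=\max_i\epsilon_i$ and $\bm z'=(1-\epsilon)\bm z^*+\epsilon\bm z^0$. Then $z_i'\in Z_i(\epsilon)\subseteq Z_i(\epsilon_i)$, so all barriers vanish at $\bm z'$. Moreover, $\bm z-\bm z'\in\hat\K$. By \eqref{star} and \eqref{quiet}, $\epsilon\le cL$ and $\|\bm z-\bm z'\|\le cL$. Convexity and \eqref{smallgrad} give
\begin{align*}
\tfrac12\|\bm z-\hat{\bm z}\|^2+\textstyle\sum_i\beta_i&\le\tfrac12\|\bm z'-\hat{\bm z}\|^2+\bm h\tr(\bm z-\bm z')\\
&\le\tfrac12(D\epsilon+\gamma L)^2+c\gamma L^2.
\end{align*}
Since $L\le c\epsilon$, this is at most $D^2\epsilon^2$ for small $\gamma$, which proves \eqref{claim}. We fix such a $\gamma$.

\emph{Step 4: Contraction on quiet windows.} Let $k=\max_ik_i$, and consider a time in a quiet window. If $\eta_i=Y$, then $\omega_i\le3Y/4$, so $\dot\eta_i\le-Y/(4k)$. If $\frac43\omega_i=Y$, then $\omega_i=\max_j\omega_j$, so \eqref{govw} and \eqref{claim} give $\frac43\dot\omega_i\le\frac43(-\frac34Y+\frac12Y)=-Y/3$. Thus, almost everywhere on quiet windows,
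\begin{equation}\label{Ydot}
\dot Y\le-Y/(4k).
\end{equation}

\emph{Step 5: Proof of part 2).} The hypotheses imply $\hat{\bm z}\to\bm z^*$. Let $W^*$ be $W$ with $\hat{\bm z}$ replaced by $\bm z^*$. As in \eqref{Wdot}, and using \eqref{M1},
\begin{equation*}
\dot W^*\le-Q+(\hat{\bm z}-\bm z^*)\tr\dot{\bm z}\le-\tfrac12Q+c\|\hat{\bm z}-\bm z^*\|^2.
\end{equation*}
Hence $Q$ is integrable and $W^*$ has a finite limit. Since $\bm z$ is bounded, $W$ has the same limit. Suppose that this limit is positive. As $W$ is continuous and positive, \eqref{star} then holds, and all sufficiently late windows are quiet. By \eqref{comp}, the $\epsilon_i$ are bounded away from zero, so $k(t)\le c(1+t)$. Now \eqref{Ydot} gives $Y\to0$, which contradicts \eqref{comp}. Therefore $W\to0$, and $\bm z\to\bm z^*$.

\emph{Step 6: Proof of part 3).} Let $\|\dot{\hat{\bm z}}\|\le ce^{-\alpha t}$ with $\alpha>0$. If some $k_i$ tended to infinity, \eqref{etarate} would give $\epsilon_i(t)\ge e^{-\alpha t/2}/c$. Then $\dot k_i$ would be integrable, a contradiction. So all $k_i$ are bounded, and
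\begin{equation*}
\vartheta(t)=\textstyle\sum_i\big(k_i(\infty)-k_i(t)\big)\to0.
\end{equation*}
Since $D\epsilon_i\|z_i-\hat z_i\|\le W$, \eqref{Wdot} and \eqref{govk} give
\begin{equation}\label{Wdot2}
\dot W\le-Q+D^{-1}W\textstyle\sum_i\dot k_i.
\end{equation}
Hence $W(t')\le e^{\vartheta(t)/D}W(t)$ for $t'\ge t$, and \eqref{star} holds. Also, since $\epsilon_i$ is nonincreasing,
\begin{equation*}
\sup_{t'\ge t}\|\hat{\bm z}(t')-\bm z^*\|\le\sum_i\int_t^\infty\!\epsilon_i\dot k_i\,dt'\le\frac{\vartheta(t)}{D}\sqrt{W(t)}.
\end{equation*}
Therefore, if $t$ is large and $I=[t,t+T_0]$ is not quiet, then $\int_IQ\,dt'\ge\gamma^2W(t)/2$, and \eqref{Wdot2} gives $W(t+T_0)\le(1-\gamma^2/3)W(t)$.

On the other hand, $k$ is bounded. By \eqref{comp} and \eqref{Ydot}, there is an integer $n_1$ such that $W$ is at least halved over any $n_1$ consecutive quiet windows. Among $n_1$ consecutive windows, either all are quiet or one is not. In both cases,
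\begin{equation*}
W(t+n_1T_0)\le(1-\gamma^2/4)W(t)
\end{equation*}
for all large $t$. Thus $W$ decays exponentially. So do $\bm z-\bm z^*$ and $\dot{\bm z}$, the latter because $\kappa_i\le\bar\kappa$ implies $\|\bm h\|\le c\sqrt W$.
\end{proof}

\subsection{Solvability}
We now turn to arbitrary protocols. Define
\begin{equation}\label{Sdef}
\mathcal S=\begin{cases}\K(\Gr_{\rho([0,\infty))})&\text{if }\mathbb G=\mathbb G_u,\\ \K_c&\text{if }\mathbb G=\mathbb G_b,\\ \K_0&\text{if }\mathbb G=\mathbb G_d.\end{cases}
\end{equation}

\begin{proposition}\label{prop:nec}
Consider any safe protocol for $\mathbb G$ and any game. Let $\bm x$ be the trajectory on the nominal network, and let $\bm x^\emptyset$ be the trajectory on the network without edges. Then $\bm x(t)-\bm x^\emptyset(t)\in\mathcal S$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Fix $t>0$, and partition $[0,t)$ into short intervals on each of which the nominal graph is constant. For one such interval $[t',t'+\ell)$ and any $\Gr\in\mathbb G$, let
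\begin{equation*}
\bm\xi(\Gr)=\bm X(t',\ell,\Gr)-\bm X(t',\ell,\emptyset),
\end{equation*}
where $\emptyset$ is the graph without edges. By safety, $\bm\xi(\Gr)\in\K$. If $\Gr_p$ is the nominal graph on this interval, then $\bm\xi(\Gr_p)$ is the change in $\bm x(t)$ caused by ending all communication at $t'+\ell$ instead of $t'$. By P1, these changes add up over the partition to $\bm x(t)-\bm x^\emptyset(t)$. It thus suffices to prove that
\begin{equation}\label{goal}
\dist(\bm\xi(\Gr_p),\mathcal S)=o(\ell)
\end{equation}
uniformly in $t'$, and then to refine the partition. Only finitely many graphs occur below, so the estimates supplied by P3 are uniform. We shall use the fact that a vector within $o(\ell)$ of each of finitely many fixed subspaces is within $o(\ell)$ of their intersection.

\emph{The class $\mathbb G_u$.} Delete the edges of $\Gr_p$ one at a time. Deleting $\{i,j\}$ changes only rows $i$ and $j$ of the adjacency matrix. The resulting change in $\bm\xi$ lies in $\K$, and by P3 its other blocks are $o(\ell)$. So it is within $o(\ell)$ of $\K_{ij}$. Summing over the edges gives \eqref{goal}.

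\emph{The class $\mathbb G_d$.} Delete the directed edges one at a time. Each deletion changes one row only, so the change in $\bm\xi$ is within $o(\ell)$ of $\K_0$.

\emph{The class $\mathbb G_b$.} Write $\approx$ for equality up to $o(\ell)$, and let $\psi_i(\Gr)=A_i\xi_i(\Gr)\in\im A_i$. Then
\begin{equation}\label{sumzero}
\textstyle\sum_i\psi_i(\Gr)=0\quad\text{for all }\Gr\in\mathbb G_b.
\end{equation}
By P3, $\psi_i(\Gr)\approx\psi_i(\Gr')$ if the $i$th rows agree, and $\psi_i(\Gr)\approx0$ if the $i$th row is zero. For a weight $a>0$ occurring in $\Gr_p$, let $\psi_{ij}^a$ be the value of $\psi_i$ on the graph that consists of the undirected edge $\{i,j\}$ with weight $a$. On this graph, \eqref{sumzero} gives
\begin{equation}\label{two}
\psi_{ij}^a\approx-\psi_{ji}^a\in\im A_j.
\end{equation}
For $k\ne i,j$, take the directed triangle in which $i$ hears $j$, $j$ hears $k$, and $k$ hears $i$, all with weight $a$. It is weight-balanced, so \eqref{sumzero} gives $\psi_{ij}^a+\psi_{jk}^a+\psi_{ki}^a\approx0$. By \eqref{two},
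\begin{equation*}
\psi_{ij}^a\approx\psi_{kj}^a-\psi_{ki}^a\in\im A_k.
\end{equation*}
Thus $\psi_{ij}^a$ is within $o(\ell)$ of every $\im A_k$, and hence of $\mathcal R$.

Finally, fix $i$ and let $a_{ij}$ be the weights of $\Gr_p$. The undirected star with center $i$ and weights $a_{ij}$ is weight-balanced and has the same $i$th row as $\Gr_p$. On this star, \eqref{sumzero} gives
\begin{equation*}
\psi_i(\Gr_p)\approx-\sum_{j:\,a_{ij}>0}\psi_{ji}^{a_{ij}}.
\end{equation*}
So $A_i\xi_i(\Gr_p)$ is within $o(\ell)$ of $\mathcal R$ for every $i$. Since $\bm\xi(\Gr_p)\in\K$, \eqref{goal} follows.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1} to~\ref{as4} hold, and let protocols be as in Definition~\ref{def:prot}.
\begin{enumerate}[1)]
\item For $\mathbb G=\mathbb G_u$, Problem~\ref{prob} is solvable if the nominal network is jointly $A$-rigid, and only if $\Gr_{\rho([0,\infty))}$ is $A$-rigid. In particular, for a recurrent nominal network, it is solvable if and only if that network is jointly $A$-rigid.
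\item For $\mathbb G=\mathbb G_b$, Problem~\ref{prob} is solvable if and only if the common range condition holds.
\item For $\mathbb G=\mathbb G_d$, Problem~\ref{prob} is solvable only if $\K=\K_0$, that is, only if the equalities fix each $A_ix_i$ separately.
\end{enumerate}
Under the sufficient conditions in 1) and 2), the problem is solved by \eqref{plan} and \eqref{gov} with the gains of Proposition~\ref{prop:plan}. If all $U_i$ are polytopes, then $\bm x-\bm x^*$ and $\dot{\bm x}$ tend to zero exponentially on the nominal network.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:class} and part 1) of Proposition~\ref{prop:gov}, equations \eqref{plan} and \eqref{gov} define a safe protocol. Its convergence and rate follow from Propositions~\ref{prop:plan} and~\ref{prop:gov}.

For necessity, suppose that $\mathcal S\ne\K$, and take any safe protocol. Choose $\bm\xi\in\K\setminus\{0\}$ orthogonal to $\mathcal S$. By Assumption~\ref{as3}, we can scale it so that $\bm x^0+\bm\xi\in\Omega$. Consider the games with $\phi_i=0$ and
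\begin{equation*}
\bar f_i=\tfrac\mu2\|x_i-x_i^\diamond\|^2,\qquad x_i^\diamond\in\{x_i^0,\ x_i^0+\xi_i\}.
\end{equation*}
The two games with $\bm x^\diamond=\bm x^0$ and $\bm x^\diamond=\bm x^0+\bm\xi$ have these respective points as their equilibria. Pass from the first game to the second by changing one cost at a time. On the network without edges, each change affects a single action by P2, and preserves $A\bm x(t)$ by safety. So the two trajectories on that network differ at each time by an element of $\K_0$, and $\K_0\subseteq\mathcal S$ by \eqref{chain}.

By Proposition~\ref{prop:nec}, the two nominal trajectories $\bm x$ and $\bm x'$ then satisfy $\bm x'(t)-\bm x(t)\in\mathcal S$. Consequently, for all $t\ge0$,
\begin{equation}\label{gap}
\|\bm x(t)-\bm x^0\|+\|\bm x'(t)-\bm x^0-\bm\xi\|\ge\|\bm\xi\|>0.
\end{equation}
Hence convergence fails for at least one of the two games.
\end{proof}

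The conditions of Theorem~\ref{thm} can be checked by computing ranks. For generic equalities, they depend only on the graph and on $n$ and $m$.

\begin{corollary}\label{cor}
Let $N\ge3$ and $m<Nn$. For almost every $A\in\R^{m\times Nn}$, the following statements hold under Assumptions~\ref{as1} to~\ref{as4} for every recurrent nominal network. For $\mathbb G_b$, Problem~\ref{prob} is solvable if and only if $m\le n$. For $\mathbb G_u$:
\begin{enumerate}[1)]
\item if $m\le n$, it is solvable;
\item if $n<m<2n$, it is solvable if and only if
\begin{equation}\label{count}
\textstyle\sum_k(n|\mathcal V_k|-m)\ge nN-m
\end{equation}
for every partition of the edges of the union graph into nonempty parts, where $\mathcal V_k$ is the set of endpoints of the edges in the $k$th part;
\item if $m\ge2n$, it is not solvable.
\end{enumerate}
For $n=2$ and $m=3$, \eqref{count} holds if and only if the union graph has a spanning subgraph with $2N-3$ edges in which any $j\ge2$ nodes span at most $2j-3$ edges.
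\end{corollary}
\begin{proof}
For almost every $A$, any $m$ columns are linearly independent. Hence $\dim\K=Nn-m$ and $\dim\K_{ij}=[2n-m]_+$. If $m\le n$, every $A_i$ is onto, so $\K_c=\K$, and every connected undirected graph is $A$-rigid by \eqref{chain}. If $m>n$, applying \eqref{chain} to a tree gives $\dim\K_c\le(N-1)[2n-m]_+<Nn-m$. If $m\ge2n$, then $\K(\Gr)=\{0\}$ for every $\Gr$.

For $n<m<2n$, we use a theorem of Lov\'asz \cite{lovasz} in the form given in \cite[Secs.~5 and~7]{raz}. If finitely many subspaces $H_e$ all have dimension greater than $m$, then, for almost every $A$ with $m$ rows,
\begin{equation*}
\dim\sum_e(H_e\cap\ker A)=\min\sum_k\Big(\dim\sum_{e\in\mathcal E_k}H_e-m\Big),
\end{equation*}
where the minimum is over all partitions $\{\mathcal E_k\}$ of the index set. For an edge $e$, let $H_e$ be the space of vectors supported on its endpoints. Then $\dim\K(\Gr)$ is the minimum of the left side of \eqref{count}, and Theorem~\ref{thm} applies. For $n=2$ and $m=3$, \eqref{count} is the criterion of \cite{ly} for generic rigidity in the plane, which is equivalent to the criterion of Laman \cite{laman}.
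\end{proof}

\begin{remark}
The link with rigidity has a mechanical meaning. Let $x_i\in\R^2$ be the force that player $i$ applies to a planar load at a point $o_i$, and prescribe the total force and torque, so that $A_ix_i=\col(x_i,\det[o_i,x_i])$. For distinct points, $\K_{ij}$ consists of the pairs of opposite forces along the line through $o_i$ and $o_j$. Thus a graph is $A$-rigid exactly when it is statically rigid as a framework of bars joining these points.

Take four points, no three of them collinear. A ring gives $\dim\K(\Gr)\le4<5=\dim\K$. So, although the ring is connected, no protocol that converges on it for every game can be safe against the loss of its links. After one diagonal is added, Problem~\ref{prob} is solvable for $\mathbb G_u$, even if the five links are activated periodically one at a time. Since $\mathcal R=\{0\}$ here, it is not solvable for $\mathbb G_b$.
\end{remark}

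\begin{remark}
For $\mathbb G_u$, the necessity proof only removes links from the nominal network. For $\mathbb G_b$, it uses safety on all weight-balanced graphs, and we make no claim about smaller classes, such as the weight-balanced subgraphs of one known directed graph. In both cases, the proof uses that the equalities hold exactly and that a link may disappear at any moment. Models that violate P3, such as those in which an algebraic equation is solved instantaneously across the network, are not covered.
\end{remark}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm} differs from the closest earlier results in three respects.
\begin{enumerate}[1)]
\item Necessity: It is classical that bilateral trading can stop short of an efficient allocation \cite{feldman}. A spanning condition like $\K(\Gr)=\K$, with neighborhoods in place of pairs, is assumed for the algorithm of \cite{wu}. Here the restriction to pairs is derived from safety, and \eqref{gap} holds for every protocol of Definition~\ref{def:prot}.
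\item Network: References \cite{wu,cliu,meng} use fixed connected undirected graphs, while \cite{cherukuri,doost} concern a prescribed sum, for which the common range condition is automatic. For $m=0$, part 2) of Theorem~\ref{thm} provides the extension to coupling inequalities suggested by \cite{liu25}, on the same networks and with feasibility at all times.
\item Convergence: The barrier method of \cite{wu} reaches a neighborhood of the optimum, and the convergence in \cite{meng} is asymptotic. Our protocol reaches the exact equilibrium, exponentially for polytopic local sets. On the other hand, it needs a strictly feasible start, which \cite{meng} does not, and its gain $\delta_2$ depends on the nominal network, as in \cite{liu25}.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:4}
We have characterized when the equilibrium of a strongly monotone aggregative game with affine coupling constraints can be reached safely from a strictly feasible start, by deterministic protocols without instantaneous relaying. For undirected networks with recurring nominal links, the condition is rigidity of the union graph. For the class of all weight-balanced networks, it is the common range condition, together with the standing assumption of joint connectivity. An explicit protocol succeeds under either condition, and it converges exponentially for polytopic local sets. The corresponding characterization for a known directed graph whose failures preserve weight balance remains open.

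\end{document}
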